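# Reward Distance Comparisons Under an Unknown Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct reward comparisons remove potential shaping before measuring a distance, and shaping depends on a discount factor. For learned or logged rewards this factor is often unknown and is tuned over a grid. This paper determines how accurately it must be known when rewards are available only on a sparse sample of $m$ transitions. Existing perturbation bounds can be exponential in $m$. We show that the true sensitivity is logarithmic. To first order, a relative error $\delta$ in the horizon $1/\log(1/\gamma)$ leaves at most a fraction $(\frac12\log m+O(1))\delta$ of the shaping, and the constant $\frac12$ is exact in every $\ell_p$ norm. As the discount runs over $(0,1)$, the space of shaping terms turns through a total angle of $\pi/4$ under full coverage. The largest total angle is asymptotically $\frac12\log m$ for stationary samples and $\frac12\log^2m$ for arbitrary samples. Consequently, one grid of about $\log^2m/(4\epsilon)$ discounts serves every sample and every true discount to accuracy $\epsilon$, and this size is asymptotically optimal. We also prove a converse: over a polynomial range of horizons, every function that varies slowly enough on this scale is approximately the distance between two fixed reward samples.

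## 1 Introduction

A reward function is a compact description of what an agent is trying to do, and comparing two of them is a basic step in evaluating reward learning and interpreting behavior. The comparison must ignore potential shaping, the addition of a term $\gamma\phi(s')-\phi(s)$, because shaping changes reward values without changing optimal policies (Ng et al., 1999). Direct comparison methods therefore canonicalize each reward and measure a distance between the results (Gleave et al., 2021).

Nyanhongo et al. (2025) study this task under *transition sparsity*, where rewards are known only on a small set of sampled transitions. They introduce the Sparsity Resilient Reward Distance (SRRD), and their theory assumes that $\gamma$ is given. In their classification experiment, however, $\gamma$ is unknown, and they select it from $\{0,0.1,\dots,1\}$ by cross-validation. This raises a question: **how many discounts must be tried, and does transition sparsity change the answer?**

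The obvious estimate says that a wrong discount leaves an error of at most the change in $\gamma$ times the size of the potential. Under full coverage this is adequate, since the shaping term controls the potential up to an additive constant. On a sparse sample, a bounded shaping term can have an exponentially large potential. The estimate then allows exponentially many discounts to give different comparisons. We show that the correct number has order $\log^2m$.

**Contributions.** We determine the worst-case sensitivity of shaping removal to the discount up to an additive constant (Theorem 1). The upper bound assumes nothing about the sample or the potential. We then find the total effect of varying the discount under three coverage conditions (Theorem 2):

| Sample of at most $m$ transitions | Largest total rotation of the shaping space |
|---|---|
| Full coverage | $\pi/4$ |
| Stationary | $\frac12\log m+O(1)$ |
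| Arbitrary | $\frac12\log^2m+O(\log m\log\log m)$ |

These results give an explicit, asymptotically optimal grid (Theorem 3). Finally, we show that the resulting Lipschitz bound is, up to constants and approximation error, the only restriction on how a reward distance depends on the discount (Theorem 4). In particular, adaptive search cannot improve the order $\log^2m$.

## 2 Related Works

EPIC (Gleave et al., 2021), DARD (Wulfe et al., 2022), STARC (Skalse et al., 2024) and SRRD are all defined for a fixed discount. Jenner et al. (2022) treat shaping as a discounted gradient on a transition graph and remove it by orthogonal projection. Their canonicalization uses only the available transitions and is exactly invariant. We adopt it so that the error from a wrong discount is separated from the residual shaping that sample-based EPIC, DARD and SRRD leave even at the right one.

Discount errors have mostly been studied with a complete model. Petrik and Scherrer (2008) and Jiang et al. (2015) bound their effect on value functions. Those arguments use the bound $\|R\|_\infty/(1-\gamma)$ on values, which fails for potentials on a sample with dead ends. Cao et al. (2021) show that behavior under two known discounts can identify a reward. Skalse and Abate (2024) show that inverse reinforcement learning is not robust to arbitrarily small discount errors when the size of the shaping is unrestricted. We measure the error relative to that size. General perturbation theory for projections (Stewart and Sun, 1990) applies to our problem, but its bounds involve a singular value that can be exponentially small. We know of no earlier bound that is polylogarithmic in $m$ for all samples.

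Our upper bound uses two classical tools: the description of circuits in gain graphs (Zaslavsky, 1991) and sign-compatible decomposition into elementary vectors (Rockafellar, 1969). Such decompositions are standard in proximity bounds for linear programs, where the cost is the largest ratio between entries of a circuit (Ekbatani et al., 2022). That ratio can be exponential here, and our estimate avoids it.

Our grid has the same form as the non-adaptive cooling schedule of Bezáková et al. (2008). Indeed, on a single cycle with equally many forward and backward transitions, the weights that detect shaping form a Gibbs distribution up to signs. Štefankovič et al. (2009) proved lower bounds for non-adaptive schedules and showed that adaptivity gives a roughly quadratic saving. No such saving is available for reward comparisons.

## 3 Preliminaries

This section defines reward samples, their canonicalization, and the error caused by a wrong discount. Logarithms are natural, $\|\cdot\|$ without a subscript is the Euclidean or operator norm, and $1/p+1/q=1$.

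### 3.1 Markov Decision Processes

Consider a Markov Decision Process with states $\mathcal S$, actions $\mathcal A$ and discount $\gamma\in(0,1)$. A **sample** $B$ is a finite list of transitions $b=(s_b,a_b,s'_b)$, viewed as a directed multigraph. Loops and repeated transitions are allowed. A **reward sample** is a vector $R\in\mathbb R^B$.

The sample has **full coverage** if $B=S\times A\times S$ for finite sets with $|S|\ge2$. It is **stationary** if each state occurs equally often as $s_b$ and as $s'_b$. This is the sample version of the assumption, used in the regret analysis of SRRD, that initial and subsequent states are identically distributed.

We use three further coordinates for the discount:
$$u=\log(1/\gamma),\qquad H=H_\gamma=1/u,\qquad t=\log H.$$
The **horizon** $H$ is asymptotic to $1/(1-\gamma)$ as $\gamma\to1$. A dot denotes differentiation in $t$, so $\dot\gamma=u\gamma$.

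### 3.2 Policy Invariance and Direct Reward Comparisons

A potential $\phi:\mathcal S\to\mathbb R$ gives the shaping term
$$(\nabla_\gamma\phi)_b=\gamma\phi(s'_b)-\phi(s_b).$$
These terms form the **shaping space** $\mathcal F_\gamma\subseteq\mathbb R^B$, which contains the constants. Its orthogonal complement $\mathcal X_\gamma$ consists of the vectors $x$ with
$$\sum_{b:\,s_b=s}x_b=\gamma\sum_{b:\,s'_b=s}x_b\quad\text{for every state }s.\tag{1}$$
We call these vectors **tests**, since $\langle x,R\rangle$ is unaffected by shaping. One example is the difference between the discounted visit counts of two trajectories with the same endpoints and length.

Let $C_\gamma$ be the orthogonal projection onto $\mathcal X_\gamma$. Then $C_\gamma R=C_\gamma R'$ exactly when $R$ and $R'$ differ by shaping.

To compare $R_A$ and $R_B$, canonicalize each on its own sample, restrict to the common transitions, and subtract the mean. If the resulting vectors $Y_A(\gamma)$ and $Y_B(\gamma)$ are nonzero, their Pearson distance is
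$$D_\gamma(R_A,R_B)=\frac12\left\|\frac{Y_A(\gamma)}{\|Y_A(\gamma)\|}-\frac{Y_B(\gamma)}{\|Y_B(\gamma)\|}\right\|.\tag{2}$$
When the two samples coincide, $Y_i(\gamma)=C_\gamma R_i$.

### 3.3 Misspecified Discounts

**Definition 1 (Discount Residual).** For a true discount $\eta$, an assumed discount $\gamma$ and $1\le p\le\infty$, let
$$\mathrm{Res}_p(\eta,\gamma)=\max_{F\in\mathcal F_\eta,\ \|F\|_p\le1}\ \min_{F'\in\mathcal F_\gamma}\|F-F'\|_p .$$

Suppose a canonicalization only adds a $\gamma$-shaping term and a constant, as sample-based EPIC does. Its outputs on $R$ and $R+F$ then differ by an element of $F+\mathcal F_\gamma$. Every such method therefore leaves at least a fraction $\mathrm{Res}_p(\eta,\gamma)$ of some true shaping term. For $p=2$, the projection $C_\gamma$ attains this bound.

To see the difficulty, take a loop at $s_0$ followed by a corridor $s_0\to s_1\to\dots\to s_n$, and put $\phi(s_j)=\eta^{-j}$. Then $\nabla_\eta\phi$ equals $\eta-1$ on the loop and zero elsewhere, while $\|\nabla_\eta\phi-\nabla_\gamma\phi\|_\infty=|\eta-\gamma|\eta^{-n}$. A useful bound must let the potential change with the discount.

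## 4 Approach: Discount Sensitivity

We work with tests rather than potentials. Every test is a sum, without cancellation, of tests supported on simple subgraphs. The entries of these elementary tests that change quickly with the discount are exponentially small, and a logarithmic cutoff makes them negligible.

**Definition 2 (Discount Sensitivity).** The sensitivity of $B$ at $\gamma$ is
$$v_p(B,\gamma)=\lim_{\eta\to\gamma}\frac{\mathrm{Res}_p(\eta,\gamma)}{|\log(H_\eta/H_\gamma)|}.$$

Appendix A.1 shows that the limit exists, that $\mathrm{Res}_2(\eta,\gamma)=\|C_\eta-C_\gamma\|$, and that $v_2=\|\dot C_\gamma\|$.

**Theorem 1.** *Let $1\le p\le\infty$.*

*(a) Every sample $B$ of at most $m$ transitions satisfies, for all $\gamma\in(0,1)$,*
$$v_p(B,\gamma)\le\tfrac12\log(m+1)+1.$$
*In addition, $v_p(B,\gamma)\le(m+1)u/(e^u-1)$ for all $\gamma$, and $v_p(B,\gamma)\le5m/H$ when $H\ge m$.*

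*(b) If $m\ge2$ and $1\le H\le m/\log^2m$, there is a sample of at most $m$ transitions, independent of $p$, with*
$$v_p(B,\gamma)\ge\tfrac12\log m-O(1),$$
*where the implied constant is absolute.*

*Proof.* See Appendices A.3 and A.4.

Thus it suffices to know the horizon to relative accuracy of order $\epsilon/\log m$, and this accuracy is sometimes necessary. The bound passes to reward distances, even when the two samples differ.

**Corollary 1.** *Let $R_A$ and $R_B$ be defined on samples of at most $m$ transitions, and put $\kappa_i=\|R_i\|/\|Y_i(\gamma)\|$. Whenever both distances are defined,*
$$|D_\gamma-D_\eta|\le(\kappa_A+\kappa_B)\left(\tfrac12\log(m+1)+1\right)\left|\log\frac{H_\gamma}{H_\eta}\right|.$$

*Proof.* See Appendix A.6.

The factors $\kappa_i$ compare each input reward with the part of it that enters the distance. They can be computed from the data and do not involve the size of any potential.

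### 4.1 Total Rotation

When nothing is known about the discount, we need the movement of the shaping space over the whole interval.

**Definition 3 (Total Rotation).** The total rotation of $B$ is
$$\mathrm{Rot}(B)=\int_{-\infty}^{\infty}v_2(B,\gamma)\,dt=\int_0^1\left\|\frac{dC_\gamma}{d\gamma}\right\|d\gamma .$$

This is the length of the curve $\gamma\mapsto\mathcal F_\gamma$, measured by the largest principal angle.

**Theorem 2.**

*(a) Every sample with full coverage has $\mathrm{Rot}(B)=\pi/4$.*

*(b) The maximum of $\mathrm{Rot}(B)$ over stationary samples of at most $m$ transitions is $\frac12\log m+O(1)$.*

*(c) The maximum over all samples of at most $m$ transitions is $\frac12\log^2m+O(\log m\log\log m)$. It is at most*
$$\Lambda_m=\left(\tfrac12\log(m+1)+1\right)\log\big(m\log(m+2)\big)+6.$$

*Proof.* See Appendix A.5.

The two logarithms in (c) have different causes. A sample can contain structure at horizons up to about $m$, so the relevant range of $t$ has length about $\log m$. Within that range, imbalance between arrivals and departures can raise the sensitivity from a constant to $\frac12\log m$.

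## 5 Searching for the Discount

We examine two questions about tuning the discount. Both are answered by proof, and no simulations are reported.

- **Q1:** What is the smallest grid that works for every sample?
- **Q2:** Can a search do better by adapting to one pair of rewards?

### 5.1 Question 1: Grid Search

**Objective:** Call $\Gamma\subset(0,1)$ an $(m,\epsilon)$-grid if, for every sample of at most $m$ transitions and every $\eta\in(0,1)$, some $\gamma\in\Gamma$ has $\mathrm{Res}_2(\eta,\gamma)\le\epsilon$. We seek its minimum size $N(m,\epsilon)$.

**Approach:** We space the discounts according to Theorem 1(a). Between the horizons $1/\log(m+2)$ and $m$, this gives a geometric progression with ratio about $1+4\epsilon/\log m$. All other discounts together need only $O(1/\epsilon)$ points.

**Theorem 3.** *For all $m\ge1$ and $\epsilon>0$, $N(m,\epsilon)\le\lceil\Lambda_m/(2\epsilon)\rceil$. For fixed $\epsilon<1/2$, as $m\to\infty$,*
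$$\frac{1-o(1)}{2\log\frac1{1-2\epsilon}}\,\log^2m\ \le\ N(m,\epsilon)\ \le\ \frac{1+o(1)}{4\epsilon}\,\log^2m .$$

*Proof.* See Appendix A.6.

The ratio of the two constants tends to one as $\epsilon\to0$. In our grid, the point assigned to $\eta$ does not depend on the sample. It therefore approximates all pairwise distances in a nearest-neighbor task simultaneously, each within $(\kappa_A+\kappa_B)\epsilon$. By comparison, the step from $0.8$ to $0.9$ more than doubles the horizon, and the step from $0.9$ to $1$ skips every finite horizon above $9.5$.

### 5.2 Question 2: Adaptive Search

**Objective:** For one pair of rewards, $\gamma\mapsto D_\gamma$ might have further structure, such as few local minima, that a search could exploit. We determine whether it does.

**Approach:** We use samples on which canonicalization is an electrical network problem. Each branch of the network conducts only near one horizon. Branches placed in parallel then produce a prescribed dependence on the discount.

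**Theorem 4.** *For every $\epsilon>0$ there is $\lambda>0$ such that the following holds for all sufficiently large $m$. Let $f:\mathbb R\to[0,1]$ be any $(\lambda\log m)$-Lipschitz function. There are rewards $R_A,R_B$ on a common sample of at most $m$ transitions such that, whenever $1/\lambda\le H_\gamma\le m^{1/7}$,*
$$|D_\gamma(R_A,R_B)-f(\log H_\gamma)|\le\epsilon\qquad\text{and}\qquad\kappa_A,\kappa_B\le2 .$$

*Proof.* See Appendix A.7.

When $\kappa_A,\kappa_B\le2$, Corollary 1 says that the distance is $O(\log m)$-Lipschitz in $\log H$. Theorem 4 is its converse. In particular, two fixed rewards can alternate $\Omega(\log^2m)$ times between nearly equivalent and nearly opposite, while each retains at least half of its norm after canonicalization.

**Corollary 2.** *Fix $\epsilon=0.1$ and the corresponding range of horizons in Theorem 4. Suppose a search can only request values of $D_\gamma$ in this range, each accurate to $0.1$. Deciding with success probability $2/3$ whether their minimum is at most $0.1$ or at least $0.9$ requires $\Omega(\log^2m)$ requests, even if the search is adaptive and randomized.*

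*Proof.* See Appendix A.7.

## 6 Conclusion and Future Work

Transition sparsity changes how finely the discount must be resolved. At fixed accuracy, a bounded number of discounts suffices under full coverage, while arbitrary samples require $\Theta(\log^2m)$. Exponentially large potentials cause no further difficulty, and a grid that is geometric in the horizon is asymptotically optimal.

These are worst-case statements about exact shaping removal. They do not show that a coarser grid fails in any particular experiment. It would be useful to know the typical rotation of samples produced by random rollouts. Another direction is to allow $S'$-redistribution as well as shaping, where Appendix B.3 shows that further assumptions are needed.

## A Derivations, Theorems and Proofs

### A.1 The Sensitivity as a Derivative

Walks and cycles may traverse transitions in either direction. The **height** of a walk is its number of forward steps minus its number of backward steps.

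A potential in the kernel of $\nabla_\gamma$ is multiplied by $1/\gamma$ at each forward step. Hence, on a connected sample with $n$ states, $\nabla_\gamma$ has rank $n-1$ if all cycles have height zero, and rank $n$ otherwise. The rank does not depend on $\gamma\in(0,1)$, so $C_\gamma$ is smooth in $\gamma$.

By duality,
$$\mathrm{Res}_p(\eta,\gamma)=\max\{\langle x,F\rangle:\ x\in\mathcal X_\gamma,\ F\in\mathcal F_\eta,\ \|x\|_q\le1,\ \|F\|_p\le1\}.\tag{3}$$
For $\eta$ near $\gamma$, the map $I-C_\eta$ sends $\mathcal F_\gamma$ bijectively onto $\mathcal F_\eta$ and changes norms by a factor $1+o(1)$. For $x\in\mathcal X_\gamma$ and $F\in\mathcal F_\gamma$,
$$\langle x,(I-C_\eta)F\rangle=\langle(C_\gamma-C_\eta)x,F\rangle .$$
The limit in Definition 2 therefore exists, and
$$v_p(B,\gamma)=\max\{\langle\dot C_\gamma x,F\rangle:\ x\in\mathcal X_\gamma,\ F\in\mathcal F_\gamma,\ \|x\|_q\le1,\ \|F\|_p\le1\}.\tag{4}$$

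If $x(\gamma)\in\mathcal X_\gamma$ is any smooth family of tests, differentiating $x=C_\gamma x$ gives
$$\langle\dot C_\gamma x,F\rangle=\langle\dot x,F\rangle\qquad(F\in\mathcal F_\gamma).\tag{5}$$

Finally, $\mathrm{Res}_2(\eta,\gamma)=\|C_\gamma(I-C_\eta)\|$. For orthogonal projections of equal rank this equals $\|C_\gamma-C_\eta\|$, since both are the sine of the largest principal angle (Stewart and Sun, 1990). In particular, $\mathrm{Res}_2$ is symmetric and $v_2=\|\dot C_\gamma\|$.

### A.2 Elementary Tests

A nonzero test is **elementary** if its support is minimal. The list of possible supports below is classical (Zaslavsky, 1991). What we need in addition is that the exponents can be chosen without gaps.

**Lemma 1.** *Let $|B|\le m$. Every elementary test is a scalar multiple of a member of a smooth family $c(\gamma)\in\mathcal X_\gamma$ whose nonzero entries have the form*
$$c_b=\pm\gamma^{\ell_b}\omega_b .$$
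*The integers $\ell_b$ take every value in $\{0,1,\dots,\max_b\ell_b\}$ and no others. One of the following holds, with integers $1\le k_b\le m$:*

1. *Every $\omega_b$ equals $1$.*
2. *Every $\omega_b$ equals $1-\gamma^{k_b}$.*
3. *Every $\omega_b$ equals $1$ or $1/(1-\gamma^{k_b})$, and for some $k\ge1$ at least $k$ entries have $\omega_b=1/(1-\gamma^k)$.*

*In all cases,*
$$(e^{u\ell_b}-1)\,|c_b|\le\|c\|_1 .\tag{6}$$

*Proof.* The support is a minimal dependent set of rows of $\nabla_\gamma$. It determines the test up to scale, and its size is its rank plus one. It is connected by minimality and has no state of degree one by (1).

Suppose it has $n$ states. By Appendix A.1, it is either a cycle of height zero or a graph with $n+1$ transitions. In the second case minimality excludes cycles of height zero. The graph then consists of three internally disjoint paths with common endpoints, or of two cycles joined by a possibly empty path.

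Consider a walk of height $h$ from $s$ to $s'$ that repeats no transition, and measure heights from its start. Give each step between heights $j$ and $j+1$ the weight $\gamma^j$ if it is forward and $-\gamma^j$ if it is backward. The resulting vector $w$ satisfies the telescoping identity
$$\langle w,\nabla_\gamma\phi\rangle=\gamma^h\phi(s')-\phi(s).\tag{7}$$
Its exponents are exactly the integers $j$ for which $[j,j+1]$ lies in the walk's range of heights. Multiplying $w$ by a power of $\gamma$ shifts this range.

*Case 1.* For a cycle of height zero, take $c=w$.

*Case 2.* Three paths with common endpoints have distinct heights $h_1<h_2<h_3$. Take
$$c=\gamma^{h_2}(1-\gamma^{h_3-h_2})\,w_1-\gamma^{h_1}(1-\gamma^{h_3-h_1})\,w_2+\gamma^{h_1}(1-\gamma^{h_2-h_1})\,w_3 .$$
This is a test by (7). The first two shifted ranges both contain $h_1+h_2$, and the last two both contain $h_1$. Their union is an interval.

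*Case 3.* Let the joining path have vector $w$ and height $h$. Traverse each cycle from its attachment point in the direction that gives positive height, and call these heights $k_1$ and $k_2$. Take
$$c=w-\frac{w_1}{1-\gamma^{k_1}}+\frac{\gamma^hw_2}{1-\gamma^{k_2}} .$$
This is a test by (7). The shifted ranges of the cycles meet that of the path at $0$ and $h$, so the union is again an interval. The first cycle has at least $k_1$ transitions.

In each case, multiply by a power of $\gamma$ so that the smallest exponent is zero.

To prove (6), put $\omega_*=\min_b\omega_b$. In all three cases $\omega_b\le\omega_*/(1-\gamma)$. Every exponent below $\ell_b$ occurs, so
$$\|c\|_1\ge\omega_*\frac{1-\gamma^{\ell_b}}{1-\gamma}\ge\omega_b(1-\gamma^{\ell_b})=(e^{u\ell_b}-1)|c_b| .\qquad\square$$

### A.3 Proof of Theorem 1(a)

**Reduction to elementary tests.** Fix $\gamma$. Suppose that each family $c$ in Lemma 1 admits a scalar $\mu$ with
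$$|\dot c_b-\mu c_b|\le\alpha_1|c_b|+\alpha_2\|c\|_1\quad\text{for all }b.\tag{8}$$
We claim that $v_p\le\alpha_1+m\alpha_2$.

Every vector $x$ in a real subspace is a finite sum of elementary vectors $c^{(i)}$ of that subspace with $\sum_i|c^{(i)}_b|=|x_b|$ for all $b$ (Rockafellar, 1969). Apply this to $x\in\mathcal X_\gamma$, and extend each summand to nearby discounts by Lemma 1. Inequality (8) is preserved by scalar multiplication. For $F\in\mathcal F_\gamma$ we have $\langle c^{(i)},F\rangle=0$, so (5) gives
$$\langle\dot C_\gamma x,F\rangle=\sum_i\langle\dot c^{(i)}-\mu_ic^{(i)},F\rangle\le\alpha_1\sum_b|x_b||F_b|+\alpha_2\|x\|_1\|F\|_1 .\tag{9}$$
By Hölder's inequality, the right side is at most $(\alpha_1+m\alpha_2)\|x\|_q\|F\|_p$. The claim follows from (4).

Put $\beta(z)=z/(e^z-1)$. For $z>0$ this function is positive and decreasing, with $1-z/2\le\beta(z)\le1$. Differentiating the entries in Lemma 1 gives
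$$\dot c_b=(u\ell_b+\theta_b)\,c_b .$$
Here $\theta_b=0$ in Case 1, $\theta_b=-\beta(k_bu)$ in Case 2, and $\theta_b\in\{0,\beta(k_bu)\}$ in Case 3.

**The logarithmic bound.** Let $K=\log(m+1)$. Choose $\mu=(K-1)/2$ in Case 2 and $\mu=(K+1)/2$ otherwise. With $z=u\ell_b$,
$$|z+\theta_b-\mu|\le\frac{K+1}2+(z-K)_+ .$$
If $z>K$, then $e^z-1\ge e^{z-K}(e^K-1)=me^{z-K}$. Hence (6) gives
$$(z-K)|c_b|\le(z-K)e^{-(z-K)}\frac{\|c\|_1}m\le\frac{\|c\|_1}{em}.$$
So (8) holds with $\alpha_1=(K+1)/2$ and $\alpha_2=1/(em)$. Therefore $v_p\le K/2+1/2+1/e\le K/2+1$.

**Short horizons.** Choose $\mu=0$. We have $|\theta_b|\le\beta(u)$. For $\ell_b\ge1$, (6) gives
$$u\ell_b|c_b|\le\beta(u\ell_b)\|c\|_1\le\beta(u)\|c\|_1 .$$
Thus (8) holds with $\alpha_1=\alpha_2=\beta(u)$, and $v_p\le(m+1)\beta(u)$.

**Long horizons.** Suppose $mu\le1$. Choose $\mu=0,-1,1$ in Cases 1, 2, 3, respectively. The exponents have no gaps, so $\ell_b<m$. Hence $|u\ell_b+\theta_b-\mu|\le3mu/2$, except at the entries of Case 3 with $\omega_b=1$, where it is at most $1$. Those entries have $|c_b|\le1$, while in Case 3
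$$\|c\|_1\ge\frac{k\gamma^m}{1-\gamma^k}\ge\frac1{eu}.$$
Thus (8) holds with $\alpha_1=3mu/2$ and $\alpha_2=eu$, and $v_p\le5mu$. $\square$

### A.4 Proof of Theorem 1(b)

A **bundle** is a set of parallel transitions. They may be read as distinct actions or as repeated observations.

**Lemma 2.** *For $\gamma\in(0,1)$ and an integer $L\ge1$, there is a sample of at most $4\gamma^{-L}+L+2$ transitions such that, for all $\eta\in(0,1)$ and all $p$,*
$$\mathrm{Res}_p(\eta,\gamma)\ge\frac{2\left(1-e^{-L|\log(\eta/\gamma)|}\right)}{4+(L+2)\gamma^L}.$$

*Proof.* Let $n$ be the smallest odd integer with $n\ge2\gamma^{-L}$. The sample has three parts:

- A bundle of $\lceil\gamma^{-L}\rceil$ loops at $s_0$.
- A corridor $s_0\to\dots\to s_L$, with $\lceil(1-\gamma)\gamma^{j-L}\rceil$ transitions from $s_j$ to $s_{j+1}$.
- A cycle through $s_L$ and $n-1$ new states. Starting from $s_L$, its $n$ steps alternate forward and backward, beginning and ending with a forward step.

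Adding the three sizes gives the stated bound on $|B|$.

Define $x$ by spreading a total of $-\gamma^{-L}$ evenly over the loops, and a total of $(1-\gamma)\gamma^{j-L}$ evenly over the $j$th corridor bundle. On the cycle, put $+1$ on forward steps and $-1$ on backward steps. Then $\|x\|_\infty\le1$. Both sides of (1) equal $-\gamma^{1-L}$ at $s_0$, equal $(1-\gamma)\gamma^{j-L}$ at $s_j$ for $0<j<L$, equal $1$ at $s_L$, and vanish at the other states. So $x\in\mathcal X_\gamma$.

Next put $\phi(s_j)=(1-2\eta^{-j})/(1-\eta)$. Then $F=\nabla_\eta\phi$ equals $1$ on the loops and $-1$ on the corridor. Let $a=(2\eta^{-L}-1)/n$. Choose $\phi$ at the remaining states so that $F$ equals $a,-a,a,\dots$ on the first $n-1$ steps of the cycle. By (7), the alternating sum of $F$ around the cycle is $(\eta-1)\phi(s_L)=na$, so the last value is also $a$. Consequently,
$$\|F\|_\infty\le\max\{1,(\gamma/\eta)^L\},\qquad\langle x,F\rangle=-\gamma^{-L}-(\gamma^{-L}-1)+na=2(\eta^{-L}-\gamma^{-L}).$$
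Substitute these into (3), using $\|x\|_q\|F\|_p\le|B|\,\|x\|_\infty\|F\|_\infty$. $\square$

We may assume that $m$ is large. For $1\le H_\gamma\le m/\log^2m$, take $L=\lfloor H_\gamma\log(m/8)\rfloor$. Then
$$\frac m{8e}\le\gamma^{-L}\le\frac m8,\qquad L\le\frac m{\log m},\qquad\frac L{H_\gamma}\ge\log m-4 .$$
The sample has at most $m$ transitions, and for every $\eta$,
$$\mathrm{Res}_p(\eta,\gamma)\ge\left(\frac12-O\!\left(\frac1{\log m}\right)\right)\left(1-\exp\left\{-(\log m-4)\left|\frac{H_\gamma}{H_\eta}-1\right|\right\}\right).\tag{10}$$
Dividing by $|\log(H_\eta/H_\gamma)|$ and letting $\eta\to\gamma$ proves Theorem 1(b). $\square$

### A.5 Proof of Theorem 2

For a potential $\phi$, let $\phi^-,\phi^+\in\mathbb R^B$ have entries $\phi(s_b)$ and $\phi(s'_b)$. Thus $\nabla_\gamma\phi=\gamma\phi^+-\phi^-$.

**Full coverage.** Choose an orthogonal basis of the mean-zero potentials on $S$, with equal norms. The corresponding vectors $\phi^\pm$ have equal norms and are orthogonal to each other and to the constants. So $\mathcal F_\gamma$ is the sum of the constants and one line in each of these fixed orthogonal planes. Each line makes the angle $\arctan\gamma$ with $\phi^-$. Hence
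$$\mathrm{Rot}(B)=\int_0^1\frac{d\gamma}{1+\gamma^2}=\frac\pi4 .$$

**Stationary samples.** Differentiating $C_\gamma\nabla_\gamma\phi=0$ and using (4) gives
$$\left\|\frac{dC_\gamma}{d\gamma}\right\|=\sup_{\nabla_\gamma\phi\ne0}\frac{\|C_\gamma\phi^+\|}{\|\nabla_\gamma\phi\|}.$$
By stationarity we may scale so that $\|\phi^+\|=\|\phi^-\|=1$. Put $\rho=\langle\phi^+,\phi^-\rangle$. The numerator is at most the distance from $\phi^+$ to the line through $\nabla_\gamma\phi$, which is $\sqrt{1-\rho^2}/\|\nabla_\gamma\phi\|$. The ratio is therefore at most
$$\frac{\sqrt{1-\rho^2}}{1+\gamma^2-2\gamma\rho}\le\frac1{1-\gamma^2}.$$
The last step is the Cauchy–Schwarz inequality $(1-\gamma^2)\sqrt{1-\rho^2}+2\gamma\rho\le1+\gamma^2$. Horizons $H\le m$ thus contribute at most $\operatorname{artanh}(e^{-1/m})=\frac12\log m+O(1)$. By Theorem 1(a), horizons $H\ge m$ contribute at most $5$.

For the lower bound, join two directed cycles of length $n=\lfloor m/2\rfloor$ at one state. Then $\mathcal X_\gamma$ is the line spanned by $(\gamma^j,-\gamma^j)_{0\le j<n}$. Its angular speed in $\gamma$ is $\gamma^{-1}$ times the standard deviation of $j$ under weights proportional to $\gamma^{2j}$. That variance equals
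$$\frac{\gamma^2}{(1-\gamma^2)^2}-\frac{n^2\gamma^{2n}}{(1-\gamma^{2n})^2}.$$
Using $\sqrt{a^2-b^2}\ge a-b$ for $a\ge b\ge0$, we obtain
$$\mathrm{Rot}(B)\ge\int_0^1\left(\frac1{1-\gamma^2}-\frac{n\gamma^{n-1}}{1-\gamma^{2n}}\right)d\gamma=\tfrac12\log n .$$

**Arbitrary samples.** By Theorem 1(a), $v_2$ is bounded by
$$\bar v(t)=\begin{cases}(m+1)u/(e^u-1),&H<1/\log(m+2),\\ \frac12\log(m+1)+1,&1/\log(m+2)\le H\le m,\\ 5m/H,&H>m.\end{cases}\tag{11}$$
The first piece has integral $(m+1)\log\frac{m+2}{m+1}\le1$, and the last has integral $5$. Hence $\mathrm{Rot}(B)\le\int\bar v\,dt\le\Lambda_m$.

For the lower bound, put $m_1=\lfloor m/\log^3m\rfloor$, and let $\gamma_i$ correspond to $t_i=i/\log^2m$. For each $i\ge0$ with $e^{t_i}\le m_1/\log^2m_1$, take the sample in (10) for $\gamma_i$, with $m_1$ in place of $m$. Their disjoint union has at most $m$ transitions. Its projection $C_\gamma$ is block diagonal, so the $i$th block gives
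$$\|C_{\gamma_{i+1}}-C_{\gamma_i}\|\ge\frac{\frac12\log m-O(\log\log m)}{\log^2m}.$$
There are $(\log m-O(\log\log m))\log^2m$ such indices. The sum of these increments is at most $\mathrm{Rot}(B)$, which proves (c). $\square$

### A.6 Proofs of Corollary 1 and Theorem 3

**Corollary 1.** Restriction and centering do not increase Euclidean norms. Let $C^i_\gamma$ be the projection on the sample of $R_i$. Then
$$\|Y_i(\gamma)-Y_i(\eta)\|\le\|C^i_\gamma-C^i_\eta\|\,\|R_i\| .$$
Nonzero vectors satisfy $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y\|$. Hence (2) gives
$$|D_\gamma-D_\eta|\le\kappa_A\|C^A_\gamma-C^A_\eta\|+\kappa_B\|C^B_\gamma-C^B_\eta\| .$$
Integrating Theorem 1(a) completes the proof. $\square$

**Theorem 3, upper bound.** Divide the $t$-axis into $\lceil\Lambda_m/(2\epsilon)\rceil$ intervals on which the function $\bar v$ of (11) has equal integral. In each interval, choose the point that bisects this integral. If $\gamma$ is the chosen point and $\eta$ lies in the same interval, then $\|C_\gamma-C_\eta\|\le\epsilon$ on every sample of at most $m$ transitions.

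**Theorem 3, lower bound.** Let $\Gamma$ be an $(m,\epsilon)$-grid, and put $z=\log\frac1{1-2\epsilon}$. For each $\gamma$ with $1\le H_\gamma\le m/\log^2m$, apply the grid property to the sample in (10). Since $\mathrm{Res}_2$ is symmetric, some $\eta\in\Gamma$ has $\mathrm{Res}_2(\eta,\gamma)\le\epsilon$. By (10),
$$|\log H_\gamma-\log H_\eta|\le\frac{z+o(1)}{\log m},$$
uniformly in $\gamma$. So $|\Gamma|$ intervals of length $(2z+o(1))/\log m$ cover an interval of length $(1-o(1))\log m$. $\square$

### A.7 Proofs of Theorem 4 and Corollary 2

**Lemma 3.** *For every $\delta\in(0,1)$ there is $\lambda>0$ such that the following holds for large $m$. If $h:\mathbb R\to[0,1]$ is $(2\lambda\log m)$-Lipschitz, there is a reward $V$ with $\|V\|=1$, on at most $m/2$ transitions, such that*
$$\big|\,\|C_\gamma V\|^2-h(t)\,\big|\le3\delta\qquad\text{whenever }1/\lambda\le H\le m^{1/7}.$$

*Proof.* Set
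$$n=2\lceil m^{1/7}\rceil,\qquad K=\log n,\qquad Q=n^2,\qquad\bar\ell=\lceil nK\rceil,\qquad g=\frac h{1+\delta-h}.$$
Then $0\le g\le1/\delta$, and $g$ is $(28\lambda K/\delta^2)$-Lipschitz. We take $\lambda\le1$. Implied constants below are absolute, and $o(1)$ terms are uniform in $h$ and $H$ for fixed $\delta$.

**Electrical form.** Each state will have an integer level, and each transition will go from some level $j$ to level $j+1$. On such a transition write $x_b=\gamma^ji_b$. Equation (1) then says that the current $i$ is conserved at every state. Moreover, $\|x\|^2$ is the energy of $i$ when that transition has resistance $\gamma^{2j}$.

Take two terminals $\sigma,\sigma'$ at level zero and a state $\sigma''$ at level one. Add $2Q$ transitions from each terminal to $\sigma''$. Let $V$ equal $(4Q)^{-1/2}$ on the first bundle, $-(4Q)^{-1/2}$ on the second, and zero on all transitions added later. Those later transitions will form a network between the terminals, with effective conductance $G=G(\gamma)$.

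A test that sends total current $J$ from $\sigma$ through $\sigma''$ to $\sigma'$ has $\langle x,V\rangle=J/\sqrt Q$. By Thomson's principle, the least energy of a unit flow is the effective resistance (Lyons and Peres, 2016). The least possible value of $\|x\|^2$ is therefore $J^2(1/Q+1/G)$, and
$$\|C_\gamma V\|^2=\max_{0\ne x\in\mathcal X_\gamma}\frac{\langle x,V\rangle^2}{\|x\|^2}=\frac G{G+Q}.\tag{12}$$
This also holds when $G=0$, since then $J=0$.

**One branch.** A branch of type $\ell$, where $1\le\ell\le\bar\ell$, is a path of bundles from $\sigma$ to $\sigma'$ through new states. It descends to level $-\ell$, ascends to level $\ell$, takes $n$ steps alternating between levels $\ell$ and $\ell+1$, and descends to level zero.

The two steps at the state of level $-\ell$ have $2n$ transitions each. The $n$ alternating steps have one transition each. The remaining steps, fewer than $4\ell$ in number, have $n^3$ transitions each. With $y_\ell=2u\ell-K$, the resistance of the branch is
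$$\frac{\gamma^{-2\ell}}n+n\gamma^{2\ell}+O\!\left(\frac{\ell\gamma^{-2\ell}}{n^3}\right)=(2+o(1))\cosh y_\ell ,$$
uniformly in $\ell$.

**Branches in parallel.** For each $\ell\le\bar\ell$, use
$$w_\ell=\left\lceil\frac{2QK}{\pi\ell}\,g\!\left(\log\frac{2\ell}K\right)\right\rceil$$
branches of type $\ell$. Each has $O(\ell n^3)$ transitions. The whole sample thus has $O(n^6K^2/\delta)$ transitions, which is at most $m/2$ for large $m$.

Conductances add in parallel, and rounding contributes $O(\bar\ell/Q)=o(1)$ to $G/Q$. Hence
$$\frac GQ=(1+o(1))\sum_{\ell=1}^{\bar\ell}\frac K{\pi\ell}\,g\!\left(\log\frac{2\ell}K\right)\operatorname{sech}y_\ell+o(1).$$
Terms with $|y_\ell|>K/2$ contribute $O(\delta^{-1}Ke^{-K/2}\log\bar\ell)=o(1)$. Since $2\ell/K=H(1+y_\ell/K)$, each remaining term equals
$$\frac{2u}\pi\operatorname{sech}(y_\ell)\cdot\frac{g\big(t+\log(1+y_\ell/K)\big)}{1+y_\ell/K}.$$
The last fraction differs from $g(t)$ by $O\big((\lambda\delta^{-2}+(\delta K)^{-1})|y_\ell|\big)$.

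The points $y_\ell$ have spacing $2u\le2\lambda$ and extend beyond both ends of $[-K/2,K/2]$. Comparison with $\int_{\mathbb R}\operatorname{sech}y\,dy=\pi$ gives
$$\sum_{|y_\ell|\le K/2}2u\operatorname{sech}y_\ell=\pi+O(\lambda)+o(1),\qquad\sum_\ell2u\,|y_\ell|\operatorname{sech}y_\ell=O(1).$$
It follows that $G/Q=g(t)+O(\lambda/\delta^2)+o(1)$.

Choose $\lambda$ to be a sufficiently small multiple of $\delta^3$, so that this error is at most $2\delta$ for large $m$. The map $z\mapsto z/(1+z)$ is 1-Lipschitz on $[0,\infty)$ and sends $g$ to $h/(1+\delta)$. Equation (12) now proves the lemma. $\square$

**Theorem 4.** Apply Lemma 3 to $h=1-f^2$ and to $h=f^2$, with $\delta\le1/12$. This gives unit rewards $U$ and $V$ on samples with disjoint state sets. On their union, put $R_A=U+V$ and $R_B=U-V$. Then $\|R_i\|^2=2$, and
$$\|C_\gamma R_i\|^2=\|C_\gamma U\|^2+\|C_\gamma V\|^2\ge1-6\delta\ge\tfrac12 .$$
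Hence $\kappa_i\le2$. By (2),
$$D_\gamma(R_A,R_B)^2=\frac{\|C_\gamma V\|^2}{\|C_\gamma U\|^2+\|C_\gamma V\|^2}=f(t)^2+O(\delta).$$
Taking $\delta$ to be a sufficiently small multiple of $\epsilon^2$ completes the proof. $\square$

**Corollary 2.** The allowed range of $t$ contains $n=\Omega(\log^2m)$ disjoint intervals of length $2/(\lambda\log m)$, with centers $t_1,\dots,t_n$. Apply Theorem 4 to $f_0\equiv1$ and to each function
$$f_j(t)=\min\{1,\ (\lambda\log m)\,|t-t_j|\}.$$
On the instance built from $f_j$, the value $f_j(t)$ is a valid answer to a request at $t$. The minimum distance is at least $0.9$ for $j=0$ and at most $0.1$ for $j\ge1$.

Choose $j\ge1$ uniformly, and run the search on instances $0$ and $j$ with the same randomness. The runs agree unless the run on instance $0$ makes a request in the $j$th interval. With $k$ requests, this has probability at most $k/n$. Success probability $2/3$ therefore requires $k\ge n/3$. $\square$

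## B Additional Considerations

### B.1 Weighted Coverage

Suppose rewards are measured in $L_p(\mathcal D)$, where $\mathcal D$ is a probability distribution on $B$ with minimum mass $d>0$. Then
$$v_p\le\tfrac12\log(1+1/d)+1 .$$
To see this, take $K=\log(1+1/d)$ in Appendix A.3, which gives $\alpha_2=d/e$. The dual norm of a test is $\|x/\mathcal D\|_{L_q(\mathcal D)}\ge\|x\|_1$, and $\|F\|_1\le\|F\|_{L_p(\mathcal D)}/d$. The bound follows from (9).

### B.2 Two Actions Without Repetition

Bundles are used for the constant $\frac12$, but the orders $\log m$ and $\log^2m$ do not need them. In Lemma 2, replace each bundle by one transition, and let $n$ be the smallest odd integer with $n\ge\gamma^{-2L}$. The result is a set of distinct transitions from a deterministic environment with two actions.

The test $x$ now has $\|x\|^2\le5\gamma^{-2L}$. Starting from $\phi(s_j)=-\eta^{-j}/(1-\eta)$, we obtain a shaping term $F$ equal to $1$ on the loop, $0$ on the corridor and $\pm\eta^{-L}/n$ on the cycle. Then $\langle x,F\rangle=\eta^{-L}-\gamma^{-L}$ and $\|F\|^2\le1+(\gamma/\eta)^{2L}$. Hence
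$$\mathrm{Res}_2(\eta,\gamma)\ge\frac{1-e^{-L|\log(\eta/\gamma)|}}{\sqrt{10}} .$$
With $L=\lfloor\frac12H\log(m/8)\rfloor$, the arguments of Appendices A.4 and A.5 give sensitivity $v_2=\Omega(\log m)$ and total rotation $\Omega(\log^2m)$.

### B.3 Deviations from Potential Shaping

STARC also removes $S'$-redistribution, meaning changes of reward with conditional mean zero given $(s,a)$. Theorem 1 does not extend to this larger equivalence. Consider the five transitions
$$(s_0,1,s_1),\quad(s_0,1,s_2),\quad(s_0,2,s_3),\quad(s_3,1,s_1),\quad(s_2,1,s_2),$$
with their empirical transition probabilities.

A test that ignores redistribution takes a common value $a$ on the first two transitions. Equation (1) at $s_0$, $s_3$ and $s_2$ forces the other values to be $-2a$, $-2\gamma a$ and $\gamma a/(1-\gamma)$. At $s_1$ it requires $(1-2\gamma)a=0$. A nonzero test therefore exists only at $\gamma=1/2$, and the corresponding projection is discontinuous there.
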